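# MEDIATING INSTRUMENTS WITHOUT POSITIVITY: GENERIC IDENTIFICATION UNDER A FINITE-STATE CONFOUNDER

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

An unobserved common cause $U$ of a treatment $X$ and a response $Y$ need not defeat causal inference, provided we can measure a variable $Z$ that transmits the whole influence of $X$ and is not directly affected by $U$. For such a "mediating instrument," Theorem 3.3 of [Pearl, 1993] gives the distribution of $Y$ under the intervention $X=x$ as

$$P^*(y|x)=\sum_z P(z|x)\sum_{x'}P(y|x',z)P(x'). \tag{1}$$

This is the mediating-variable (MV) formula, now better known as the front-door formula. The theorem assumes *positivity*: every class $(x,z)$ must have positive probability. That assumption has two costs.

1. It excludes many ordinary mediators. If $Z$ is a dose plus bounded noise, low doses never produce high values of $Z$. Yet with $n$ treatments and $m$ mediator levels, positivity asks that all $nm$ classes be occupied.

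2. It separates the MV method from that of ordinary instrumental variables. The latter deals with the case $Z=X$, where positivity fails as badly as it can. Eq. (1) offers no way to combine an insufficient mediator with an insufficient instrument.

Later work has mostly enlarged the set of admissible diagrams. There are complete identification algorithms [Shpitser & Pearl, 2006; Huang & Valtorta, 2006], and there is a necessary and sufficient graphical condition for Eq. (1) itself [Freni et al, 2026], which builds on [Wu & Robeva, 2026]. These results concern positive distributions. Proxies, or a bound on the number of states of $U$, make further diagrams identifiable [Kuroki & Pearl, 2014; Allman et al, 2015; Miao et al, 2018; Gordon et al, 2023; Guo et al, 2026], but these methods are not aimed at empty classes. [Hwang et al, 2024] examine how much positivity identification arguments really use. In Eq. (1) we may ignore the levels that $x$ never produces, but nothing more can be conceded without a further assumption.

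This paper asks which classes must be occupied when $U$ has $k$ states. To see why some can be spared, suppose that at one level $z$ the data show

$$P(y|x_1,z)-2P(y|x_2,z)+P(y|x_3,z)=0\quad\text{for all }y. \tag{2}$$

If the response at that level distinguishes different mixtures of $U$, the same relation must hold among the distributions $P(u|x_j)$. It then holds at every other level, including one that $x_3$ never produces. Developing this observation gives three results.

1. Eq. (1) remains valid when $P(x')$ is replaced by signed weights that vanish on the empty classes, whenever a linear system built from such relations is solvable. Here $U$ may be arbitrary, and the response must distinguish mixtures only where relations are read off. Using no relations gives Pearl's theorem.

2. Let $U$ have $k\ge2$ states and $Y$ have $q\ge2$ values. We give a counting condition on the occupied classes which, for almost every model, is **necessary and sufficient** for identification among models with at most $k$ states. This holds for every pattern of empty classes, with or without an ordinary instrument, when $q\ge k$. Without an instrument it holds for every $q$ when the pattern is chordal (for example, when each level occurs on an interval of doses) or when $k\ge n$. Necessity holds in all cases.

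3. The condition yields exact thresholds, again for almost every model. Without an instrument, if $q\ge k$ and $n>k$, the fewest occupied classes that can identify the effects of all treatments is $n+k(m-1)$, in place of $nm$. Section 4 also finds how much additive noise a mediator needs, and the rate at which values of an instrument replace occupied classes.

Several ingredients come from elsewhere. Carrying linear relations from one outcome to another is the idea behind synthetic interventions [Agarwal et al, 2020]. The closest precedents are [Pimentel-Alarcón et al, 2015], who characterize when a generic subspace can be recovered from coordinate projections, and [Lei & Ross, 2023], who pool local relations in panel data. The dimension formula (10) below is known in rigidity theory [Lovász, 1977; Whiteley, 1989; Raz & Wigderson, 2019]; we include a short proof. Chordal patterns are familiar in matrix completion [Bernstein et al, 2020]. Our contribution is the exact criterion for a given causal effect, including instruments and responses with few values, together with a converse constructed within the causal model.

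## 2 An Example: Smoking with Two Empty Classes

We borrow Pearl's setting of smoking ($X$), tar deposits ($Z$), lung cancer ($Y$) and an unobserved genotype ($U$), but record four grades of smoking. In the invented data of Table 1, non-smokers never have tar deposits and heavy smokers always do.

| Smoking | % of population, no tar | % of population, tar | Cancer rate (%), no tar | Cancer rate (%), tar |
|---|---|---|---|---|
| None | 40 | 0 | 10 | unobserved |
| Light | 15 | 5 | 20 | 28 |
| Moderate | 5 | 15 | 30 | 40 |
| Heavy | 0 | 20 | unobserved | 64 |

Table 1

Eq. (1) cannot be evaluated for any grade of smoking. If $U$ is unrestricted, no other formula can succeed: taking $U=X$, we may assign any values to the two unobserved rates. The risk of cancer could then be anywhere from 14% to 34% if nobody smoked, and anywhere from 26.4% to 66.4% if everybody smoked heavily. Even the sign of the effect is undetermined.

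If the genotype is known to have two forms, however, the table determines both risks. We first derive the general result and then carry out the calculation.

## 3 Non-parametric MV-formula with Empty Classes

Consider the structural equations

$$\begin{aligned}X&=f_x(W,U,\epsilon_x)\\ Z&=f_z(W,X,\epsilon_z)\\ Y&=f_y(Z,U,\epsilon_y)\end{aligned} \tag{3}$$

with arbitrary functions and with $W,U,\epsilon_x,\epsilon_z,\epsilon_y$ mutually independent. We observe $W,X,Z,Y$. The first three take $r$, $n$ and $m$ values, and $P(w,x)>0$ for all $w,x$. The variable $W$ is an optional ordinary instrument. When $r=1$ this is Pearl's model, his $U$ being our $(U,\epsilon_x,\epsilon_y)$. A bound on the states of our $U$ therefore restricts only what $X$ and $Y$ share.

Call a pair $i=(w,x)$ a *stratum*, and the $n$ strata with the same $w$ an *arm*. Let $N_z$ be the set of strata with $P(z|i)>0$. The list of these sets is the *pattern*. For a set $B$ of levels, put $N_B=\bigcup_{z\in B}N_z$.

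Writing $P(y|z,u)$ for the distribution of $f_y(z,u,\epsilon_y)$, the independence assumptions give

$$P(y|i,z)=\sum_uP(y|z,u)P(u|i)\qquad(i\in N_z), \tag{4}$$

$$P^*(y|x)=\sum_zP^*(z|x)\sum_uP(y|z,u)P(u), \tag{5}$$

where $P^*(z|x)=\sum_wP(z|w,x)P(w)$ is observable. A level $z$ is *relevant* to $x$ if $P^*(z|x)>0$. We must remove $u$ from the terms of (5) that belong to relevant levels.

**Step 1: the formula.** In this step $U$ and $Y$ may be arbitrary, with sums over $u$ read as integrals and $y$ ranging over events.

Call a vector $c$, indexed by strata, a *relation* if $\sum_ic_iP(u|i)=0$ identically. Relations have two observable sources. First, let $P_w$ be the vector equal to $P(x|w)$ on arm $w$ and zero elsewhere. Since $W$ is independent of $U$, every $P_w-P_{w'}$ is a relation.

Second, for a set $A$ of strata, let $M_A$ be the matrix with entries $P(y|i,z)$, columns $i\in A$, and rows $(z,y)$ such that $N_z\supseteq A$. Call $A$ *revealing* if the equations $\sum_uP(y|z,u)\nu(u)=0$, taken over the same rows, force the finite signed measure $\nu$ to vanish. This is the usual completeness condition. By (4), the null vectors of $M_A$, padded with zeros, are then exactly the relations supported on $A$. Moreover,

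$$U\text{ has at most }k\text{ states and }\operatorname{rank}M_A=k\quad\Longrightarrow\quad A\text{ is revealing}, \tag{6}$$

because (4) factors $M_A$ through the matrix $[P(y|z,u)]$, which has at most $k$ columns.

Fix any collection of revealing sets. Let $R$ be spanned by the null vectors of their matrices and by the differences $P_w-P_{w'}$. A *weight* for $z$ is a vector $\omega_z$, supported on $N_z$, that differs from the vector $(P(i))_i$ by an element of $R$. A weight satisfies $\sum_i\omega_z(i)P(u|i)=P(u)$. If every relevant level has a weight, (4) and (5) therefore give

$$P^*(y|x)=\sum_zP^*(z|x)\sum_{i\in N_z}P(y|i,z)\,\omega_z(i). \tag{7}$$

It remains to decide when weights exist, and whether another method could succeed without them.

**Step 2: coordinates.** From now on $U$ has $k\ge2$ states and $Y$ has $q\ge2$ values. We fix $P(w)$ and $P(z|w,x)$. "Almost every model" refers to Lebesgue measure on the remaining parameters $P(u)$, $P(x|w,u)$ and $P(y|z,u)$. In particular, we may take these to be positive.

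Let $V$ be the space of real vectors indexed by strata, modulo the differences between indicator vectors of arms. Write $e_i$ for the image of the $i$th unit vector and $p$ for the common image of the arm indicators. If a set $A$ of strata contains exactly $a$ whole arms, the span of $\{e_i:i\in A\}$ has dimension

$$\rho(A)=|A|-\max(a-1,0), \tag{8}$$

and it contains $p$ if and only if $a\ge1$. Both statements hold because a combination of arm indicators is supported on $A$ exactly when it uses only those $a$ arms. Let $V_z$ and $V_B$ be the spans belonging to $N_z$ and $N_B$.

Define a linear map $\alpha:V\to\mathbb R^k$ by

$$\alpha e_{(w,x)}=\big(P(x,u|w)\big)_u .$$

It is well defined because every arm sums to $\pi=(P(u))_u$, so that $\alpha p=\pi$. Conversely, every linear $\alpha$ with positive vectors $\alpha e_i$ and $\mathbf 1^\top\alpha p=1$ comes from unique positive parameters $P(u)$ and $P(x|w,u)$. For a subspace $E$ and a set $S$ of levels, write

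$$E^0=E\cap\ker\alpha,\qquad K_S=\sum_{z\in S}V_z^0 .$$

Now consider the map $c\mapsto\sum_{w,x}c_{(w,x)}e_{(w,x)}/P(x|w)$. Its kernel is spanned by the differences $P_w-P_{w'}$. It sends $(P(i))_i$ to $p$, and it sends $c$ into $\ker\alpha$ exactly when $c$ is a relation. Thus, if $\bar R$ is the image of $R$, level $z$ has a weight exactly when $p\in V_z+\bar R$.

Call a subspace *standard* if it is spanned by some of the $e_i$, possibly together with $p$. For a list $E_1,\dots,E_t$ of standard subspaces and a linear map $\beta:V\to\mathbb R^k$, define

$$\mathcal D=\Big\{(c_j)\in\prod_jE_j:\sum_jc_j=0\Big\},\qquad \Phi_\beta:\mathcal D\to(\mathbb R^k)^t,\quad (c_j)\mapsto(\beta c_j).$$

We use two properties of $\alpha$:

* (G1) Its rank on each standard subspace $E$ is $\min(k,\dim E)$.
* (G2) For each list with $t\le m$, the rank of $\Phi_\alpha$ is the largest among all $\Phi_\beta$.

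These are finitely many conditions, each of which can fail only on the zero set of a nonzero homogeneous polynomial. Such a set is null in the hyperplane $\mathbf 1^\top\alpha p=1$. Hence (G1) and (G2) hold for almost every model, and we assume them below.

**Step 3: counting relations.** Say that subspaces are *dependent* if their sum is not direct. We claim, for a list of at most $m$ standard subspaces, that

$$E_1^0,\dots,E_t^0\text{ minimally dependent}\quad\Longrightarrow\quad\sum_jE_j^0=\Big(\sum_jE_j\Big)^0. \tag{9}$$

By minimality there is $c\in\ker\Phi_\alpha$ with every $c_j\ne0$. For each $\beta$, the vector $\Phi_\beta c$ lies in the image of $\Phi_\alpha$. Otherwise $\Phi_{\alpha+\tau\beta}$ would have larger rank for small $\tau\ne0$, contrary to (G2).

Let $(\ell_j)\in(\mathbb R^k)^t$ be orthogonal to that image. Then $\sum_j\ell_j\cdot\beta c_j=0$ for every $\beta$, which means that $\sum_j\ell_j(u)c_j=0$ for every coordinate $u$. Since also $\sum_jc_j=0$,

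$$\sum_{j\ge2}\big(\ell_j(u)-\ell_1(u)\big)c_j=0 .$$

Minimality forces all the $\ell_j$ to be equal. The image of $\Phi_\alpha$ therefore consists of all lists in $(\mathbb R^k)^t$ with sum zero. Finally, let $v=\sum_jv_j$ with $v_j\in E_j$ and $\alpha v=0$. There is $(d_j)\in\mathcal D$ with $\alpha d_j=\alpha v_j$ for all $j$, and so $v=\sum_j(v_j-d_j)\in\sum_jE_j^0$. This proves (9).

Call a level *wide* if $\rho(N_z)\ge k$. By (G1), a wide level has $\alpha V_z=\mathbb R^k$, and any other level has $V_z^0=0$. Call a nonempty set $B$ of wide levels *full* if $K_B=V_B^0$.

A single wide level is full. If two full sets $B,B'$ share a level $z$, their union is full. Indeed, let $v\in V_B$ and $v'\in V_{B'}$ satisfy $\alpha(v+v')=0$, and choose $d\in V_z$ with $\alpha d=\alpha v$. Then $v+v'=(v-d)+(v'+d)\in V_B^0+V_{B'}^0$.

Consequently any set $B$ of wide levels is partitioned by its maximal full subsets, which we call its *blocks*. The spaces $V_{B_j}^0$ of the blocks are independent, since by (9) a minimally dependent family of blocks would have a full union. Their sum is $K_B$, and their dimensions are $\rho(N_{B_j})-k$. For any other partition we still have $K_B\subseteq\sum_jV_{B_j}^0$. Hence

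$$\dim K_B=\min\sum_{j=1}^t\big(\rho(N_{B_j})-k\big), \tag{10}$$

the minimum being over partitions of $B$ into nonempty sets. It follows that $B$ is full exactly when

$$\sum_{j=1}^t\rho(N_{B_j})\ \ge\ \rho(N_B)+k(t-1)\quad\text{for every partition }B_1,\dots,B_t\text{ of }B. \tag{11}$$

Condition (11) involves only $k$ and the pattern. We call a nonempty set of wide levels that satisfies it *rigid*.

**Step 4: which levels can be reweighted.** Let $z$ belong to a set $S$ of levels. Say that $z$ is *anchored in $S$* if $N_z$ contains a whole arm, or if $z$ belongs to a rigid set $B\subseteq S$ for which $N_B$ contains a whole arm. We claim that

$$p\in V_z+K_S\iff z\text{ is anchored in }S. \tag{12}$$

Suppose $z$ is anchored. In the first case $p\in V_z$. In the second, $p\in V_B$; choosing $d\in V_z$ with $\alpha d=\alpha p$ gives $p-d\in V_B^0=K_B\subseteq K_S$.

Conversely, suppose $p-d\in K_S$ for some $d\in V_z$. If $z$ is not wide, then $V_z+\mathbb Rp$ has dimension at most $k$, so $\alpha$ is injective on it by (G1). Hence $p=d$, and $N_z$ contains an arm.

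If $z$ is wide, let $B_1,\dots,B_t$ be the blocks of the wide levels of $S$, with $z\in B_1$. It suffices to show that $p\in V_{B_1}$. Assume otherwise, and put $E_1=V_{B_1}+\mathbb Rp$ and $E_j=V_{B_j}$ for $j\ge2$. The space $E_1^0$ is obtained from $V_{B_1}^0$ by adjoining the vector $p-d$, which already lies in $K_S$. So the spaces $E_j^0$ are dependent.

Take a minimally dependent subfamily, indexed by $J$, and a nonzero dependency $\sum_{j\in J}c_j=0$. Because the spaces $V_{B_j}^0$ are independent, $J$ contains $1$ and at least one other index, and $c_1\notin V_{B_1}^0$. Thus

$$E_1^0=V_{B_1}^0+\mathbb Rc_1\subseteq\sum_{j\in J}V_{B_j}^0 .$$

By (9),

$$\sum_{j\in J}V_{B_j}^0=\sum_{j\in J}E_j^0=\Big(\sum_{j\in J}E_j\Big)^0\supseteq\Big(\sum_{j\in J}V_{B_j}\Big)^0 .$$

The union of these blocks is therefore full, contradicting their maximality. This proves (12).

**Step 5: when no method can succeed.** Put

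$$s=\Big\lceil\frac{k-1}{q-1}\Big\rceil .$$

Suppose that a relevant level $z_0$ is not anchored in the set $S$ that remains after at most $s-1$ other levels are discarded. We construct models with the same observed distribution and different effects.

Let $F_z$ be the $q\times k$ matrix $[P(y|z,u)]$. The observed distribution is

$$P(w,x,z,y)=P(w)\,P(z|w,x)\,\big[F_z\,\alpha e_{(w,x)}\big]_y . \tag{13}$$

By (12), there is a linear functional $h$ on $V$ that vanishes on $V_{z_0}+K_S$ and has $h(p)=1$. For each $z\in S$ it vanishes on $V_z^0$, so there is a row vector $\ell_z$ with $h=\ell_z\alpha$ on $V_z$. We take $\ell_{z_0}=0$.

Choose a nonzero $\delta\in\mathbb R^k$ with $\mathbf 1^\top\delta=0$ and with $F_z\delta=0$ for every discarded $z$. This is possible because the columns of $F_z$ sum to one, so these requirements amount to at most $1+(s-1)(q-1)<k$ linear equations. Define

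$$\alpha_\tau=\alpha+\tau\,\delta h,\qquad F_{z,\tau}=\begin{cases}F_z(I+\tau\,\delta\ell_z)^{-1}&z\in S,\\ F_z&z\notin S.\end{cases} \tag{14}$$

For small $\tau$ all the probabilities remain positive, and $\mathbf 1^\top\delta=0$ preserves their normalization. So (14) defines a model of the form (3) with $k$ states.

If $z\in S$, then $\alpha_\tau=(I+\tau\delta\ell_z)\alpha$ on $V_z$. If $z\notin S$, then $F_z\delta=0$. In both cases $F_{z,\tau}\alpha_\tau=F_z\alpha$ on $V_z$, so (13) is unchanged. The causal effect, on the other hand, is $\sum_zP^*(z|x)F_{z,\tau}\alpha_\tau p$. Its derivative at $\tau=0$ is

$$\sum_{z\in S}P^*(z|x)\,(1-\ell_z\pi)\,F_z\delta . \tag{15}$$

We can choose $h$, the $\ell_z$ and $\delta$ as measurable functions of $\alpha$ and the discarded matrices. With all other parameters fixed, (15) is then a non-constant affine function of $F_{z_0}$, since it contains the term $P^*(z_0|x)F_{z_0}\delta$. By Fubini's theorem it is nonzero for almost every model, and the effect takes a continuum of values along (14).

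**Step 6: when the formula succeeds.** Now suppose that every relevant level stays anchored whenever at most $s-1$ other levels are discarded. We shall obtain weights using only sets $A$ with $\operatorname{rank}M_A=k$. By (6), these sets are revealing in *every* model with at most $k$ states and the same observed distribution, however degenerate that model may be. All such models then have the effect given by (7).

*Case 1: $q\ge k$.* For almost every model each $F_z$ has rank $k$. By (G1), $M_{N_z}$ has rank $k$ for every wide level. With these revealing sets, $\bar R=K_S$, where $S$ is the set of all levels. Eq. (12) supplies the weights.

*Case 2: $r=1$ and $k\ge n$.* An anchored level must occur under all $n$ treatments. The weights $\omega_z(x')=P(x')$ suffice.

*Case 3: $r=1$, $k<n$, and the pattern is chordal.* By *chordal* we mean that the treatments can be numbered so that, for each $j$, the sets

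$$N_z\cap\{j+1,\dots,n\},\qquad\text{over the levels }z\text{ with }j\in N_z,$$

form a chain under inclusion. This holds when every $N_z$ is an interval. (By [Brouwer & Kolen, 1980], it holds whenever the bipartite graph of occupied classes has no chordless cycle longer than four. We do not use that fact.)

For each $j\le n-k$, choose a set $A_j$ consisting of $j$ and $k$ later treatments. By the chain property, we can choose it inside every $N_z$ that contains $j$ and at least $k$ later treatments. By (G1), the vectors of $\ker\alpha$ supported on $A_j$ are the multiples of one vector $c_j$, whose $j$th coordinate is nonzero. These $n-k$ vectors are triangular, so they form a basis of $\ker\alpha$.

Let $J_z=\{j:A_j\subseteq N_z\}$. For a wide level, $J_z$ contains the first $|N_z|-k$ members of $N_z$. Comparing dimensions shows that $V_z^0$ is spanned by the $c_j$ with $j\in J_z$.

A relevant level $z$ is anchored, and is therefore wide, because $n>k$. Thus $V=V_z+\ker\alpha$, and there is a unique expression

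$$p=d+\sum_{j\notin J_z}\lambda_jc_j,\qquad d\in V_z. \tag{16}$$

By (12) and uniqueness, $z$ is anchored in $S$ exactly when each $A_j$ with $\lambda_j\ne0$ is contained in $N_{z'}$ for some $z'\in S$. Our hypothesis thus says that each such $A_j$ is contained in $N_{z'}$ for at least $s$ levels $z'$.

The rows of those $s$ matrices $F_{z'}$ span the same space as $\mathbf 1^\top$ together with $s(q-1)\ge k-1$ freely varying rows. For almost every model they therefore span $\mathbb R^k$. With (G1), this gives $\operatorname{rank}M_{A_j}=k$. Taking these $A_j$ as the revealing sets puts $p-d$ in $\bar R$, so $z$ has a weight.

The following definitions and theorems collect what has been proved.

**Definition 3.1** *Given $k$ and a pattern, a nonempty set $B$ of levels is **rigid** if $\rho(N_z)\ge k$ for each $z\in B$ and (11) holds, with $\rho$ given by (8). A level $z\in S$ is **anchored** in $S$ if a whole arm is contained in $N_z$, or in $N_B$ for some rigid $B$ with $z\in B\subseteq S$.*

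**Definition 3.2** *The effect of $x$ is **identified** at a $k$-state model if all models of the form (3) with at most $k$ states and the same distribution of $(W,X,Z,Y)$ have the same $P^*(\cdot|x)$.*

**Theorem 3.3** *In any model of the form (3), with $U$ and $Y$ arbitrary, choose a possibly empty collection of revealing sets. If every level relevant to $x$ has a weight, the effect of $x$ is given by (7). When $r=1$ and $P(x',z)>0$ for all $x',z$, the empty collection suffices and (7) reduces to (1).*

**Theorem 3.4** *In (3), let $U$ have $k\ge2$ states and $Y$ have $q\ge2$ values, and put $s=\lceil(k-1)/(q-1)\rceil$. Fix $P(w)$, any mediator mechanism $P(z|w,x')$, and a treatment $x$. Consider the condition*

> *(A) Every level relevant to $x$ is anchored, and remains so whenever at most $s-1$ other levels are discarded.*

1. *If (A) fails, then at almost every model a continuum of values of $P^*(\cdot|x)$ is compatible with the observed distribution and with $k$ states.*
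2. *Suppose that $q\ge k$, or that $r=1$ and either the pattern is chordal or $k\ge n$. If (A) holds, then at almost every model the effect of $x$ is identified, and it is given by (7) using sets $A$ with $\operatorname{rank}M_A=k$.*

When $q\ge k$ we have $s=1$, and no levels are discarded. When $r=1$ and $k\ge n$, condition (A) is positivity at the relevant levels. Pearl's requirement is thus the case in which the confounder has at least as many states as the treatment.

## 4 The Empty Classes Revisited

Return to Table 1, with $k=2$. Both matrices $M_{N_z}$ have rank two, so both sets $N_z$ are revealing by (6). List the grades of smoking in increasing order. The rates without tar give the relation $(1,-2,1,0)$, and the rates with tar give $(0,2,-3,1)$. Subtracting suitable multiples from the treatment distribution yields

$$\begin{aligned}\omega_{\text{no tar}}&=(.4,.2,.2,.2)-.2\,(0,2,-3,1)=(.4,\,-.2,\,.8,\,0),\\ \omega_{\text{tar}}&=(.4,.2,.2,.2)-.4\,(1,-2,1,0)=(0,\,1,\,-.2,\,.2).\end{aligned}$$

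Each weight vanishes on the corresponding empty class. Eq. (7) gives

$$\begin{aligned}P^*(\text{cancer}\mid\text{none})&=.4\times.10-.2\times.20+.8\times.30=.240,\\ P^*(\text{cancer}\mid\text{heavy})&=1\times.28-.2\times.40+.2\times.64=.328.\end{aligned} \tag{17}$$

Heavy smoking adds 8.8 percentage points of risk, whereas the raw difference in the table is 54. A two-state model producing the table does exist: take $P(U=1|x)=.1,.3,.5,.9$, with cancer risks $.05+.5u$ without tar and $.1+.6u$ with tar.

Theorem 3.4 also settles several variations of the study. In each, "identified" means identified at almost every model.

**More grades of tar.** Let $r=1$, $q\ge k$ and $n>k$, and let $L$ be the set of wide levels. If some level is anchored, there is a rigid $B$ with $V_B=V$. Then $K_B=\ker\alpha$, so $L$ is full, and hence rigid. It follows that the effect of $x$ is identified exactly when all relevant levels are wide and

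$$\sum_{j=1}^t|N_{B_j}|\ \ge\ n+k(t-1)\quad\text{for every partition }B_1,\dots,B_t\text{ of }L. \tag{18}$$

If the effects of all treatments are identified, all $m$ levels are wide. The partition into single levels then shows that at least $n+k(m-1)$ classes are occupied. This number is attained by letting $k$ treatments produce every level and each other treatment produce just one.

The criterion goes beyond filling empty classes one relation at a time. Take $k=2$, four levels, and six treatments, each producing a different pair of levels. The smallest left-hand sides of (18) for $t=1,2,3,4$ are $6,9,11,12$, so every effect is identified. Yet two levels share only one treatment, and no single level's relation fills a class at another level.

**A dose with bounded noise.** Let $r=1$, $X\in\{1,\dots,n\}$ and $Z=X+\epsilon_z$, where $\epsilon_z$ has support $\{0,\dots,b-1\}$ and $n>\max(b,k)$. For every $q\ge2$, the effect of $x$ is identified exactly when

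$$(b-k)(q-1)\ge k-1\qquad\text{and}\qquad k\le x\le n-k+1. \tag{19}$$

To see this, take $A_j=\{j,\dots,j+k\}$ in Case 3. Each $A_j$ lies in exactly $\max(b-k,0)$ of the sets $N_z$. No level occurs under every treatment, so (16) always has a nonzero $\lambda_j$. Thus (A) says that $b-k\ge s$ and that the relevant levels $x,\dots,x+b-1$ are wide. For $b>k$ the wide levels are $k,\dots,n+b-k$, which gives (19). With a binary response, noise spanning $2k-1$ values is necessary and sufficient for these doses, however long the range of doses may be.

**Adding the price of cigarettes.** Let $q\ge k$, let the price $W$ take $r$ values, and let tar be binary. Suppose that neither $N_0$ nor $N_1$ contains a whole arm, and let $g$ be the number of strata in which both levels occur. Then

$$\rho(N_0)+\rho(N_1)=rn+g,\qquad \rho(N_0\cup N_1)=rn-r+1,$$

and each $N_z$ has at least $g+r$ members. By (11), the effects are identified exactly when

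$$g+(r-1)\ \ge\ k. \tag{20}$$

One more value of the instrument replaces exactly one stratum of overlap. Table 1 meets (20) with $g=2$ and $r=1$. A study with $g=1$ and two prices would also meet it, as would one with three prices and no overlap at all.

## 5 Discussion

Allowing empty classes also accommodates known direct effects. If $Y$ depends on some function $\phi(X)$ as well as on $Z$, we may use $(Z,\phi(X))$ as the mediator. This violates positivity whenever $\phi$ is not constant, but it is still a model of the form (3), and the theorems apply to its pattern.

The gain over Eq. (1) rests on substantive knowledge, namely a bound on the states of $U$ or the assumption that certain sets are revealing. Given the bound, (6) lets the data certify the relations being used. The bound itself cannot be established from the data, as the choice $U=X$ in Section 2 shows. The weights may also be large when the strata have nearly the same composition, and we have not studied the sampling error that results.

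One case is left open. If the response has fewer values than the confounder has states, and the study has an instrument or a non-chordal pattern with $k<n$, we have proved that (A) is necessary and do not claim that it is sufficient. With a binary response this becomes a problem of unique low-rank matrix completion on a general pattern, for which we know no combinatorial criterion. Eq. (7) remains valid there whenever weights exist.
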